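\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\fix}{\mathcal{A}^{\mathrm{Fix}}_{N,K}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{Complexity of deterministic integrators\\ for underdamped Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

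\begin{document}
\maketitle

\begin{abstract}
We determine how accurately $d$-dimensional underdamped Langevin dynamics can be simulated without randomizing the integrator. The potential is strongly convex with bounded Hessian, the dynamics start at rest at the minimizer, and the time horizon and the Hessian bounds are fixed. Among stable, first-order consistent methods with deterministic coefficients and $N$ gradient queries, the optimal worst-case $L^2$ strong error for large $N$ is of order
\[
\sqrt d\,N^{-3/2}+\min\{d\,N^{-2},\ \sqrt d\,N^{-1}\},
\]
uniformly in $d$. It is attained by the UBU splitting with a periodically swept step size. Thus a deterministic integrator has strong order $3/2$, which answers a question of Cao, Lu and Wang, but methods in this class match the randomized midpoint method only when $N\gtrsim d$. With a constant step size, the worst-case error of UBU is of order $\min\{d^{3/4}N^{-3/2},\sqrt d\,N^{-1}\}$.
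\end{abstract}

\section{Introduction}

Many algorithms for high-dimensional sampling discretize the underdamped Langevin dynamics, and their cost is measured in evaluations of the gradient of the potential. Suppose that only bounds on the Hessian are available. Then the standard analysis of classical integrators gives a strong error $\mathcal O(\sqrt d\,N^{-1})$ after $N$ queries \cite{CCBJ,DRD,SSZ}. The randomized midpoint method (RMM) of Shen and Lee \cite{SL} achieves $\mathcal O(\sqrt d\,N^{-3/2})$, and Cao, Lu and Wang \cite{CLW} proved that no randomized algorithm does better. They asked whether the randomization is needed, that is, whether a deterministic algorithm using only gradients can have strong order $3/2$.

We answer this question and find the optimal error of deterministic integrators as a function of both $N$ and $d$. Two effects compete.
\begin{enumerate}[(i)]
\item The velocity of the diffusion is random. A fixed potential therefore cannot oscillate in phase with the time grid for long, and the quadrature errors cancel.
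\item In high dimension, the distance travelled from the starting point reveals the time up to an error $d^{-1/2}$. A radial potential can use this clock to hide between the nodes of a grid that is known in advance.
\end{enumerate}
The first effect gives order $3/2$ in every fixed dimension. The second makes randomization useful as soon as $d\gg N$.

\subsection{Underdamped Langevin dynamics.}
With the scaling of \cite{CLW,SL}, the dynamics of $Z_t=(X_t,V_t)\in\R^d\times\R^d$ are
\begin{equation}\label{eq:uld}
\ud X_t=V_t\ud t,\qquad
\ud V_t=-2V_t\ud t-\frac1L\nabla U(X_t)\ud t+\frac{2}{\sqrt L}\ud W_t .
\end{equation}
Here $W$ is a standard Brownian motion. We start from $X_0=x^\star$ and $V_0=0$, where $x^\star$ minimizes $U$, and we want to approximate $X_T$ for a fixed $T>0$.

\begin{assumption}
For fixed $0<\ell<L$, the potential belongs to
\[
\F:=\bigl\{U\in C^2(\R^d)\ \big|\ \ell I_d\le\nabla^2U(x)\le LI_d\ \text{ for all }x\bigr\}.
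\]
\end{assumption}

\subsection{Main results.}
An algorithm $A$ evaluates $\nabla U$ at points $Y_1,Y_2,\dots$ and returns an approximation $A(U)$ of $X_T(U)$; see Sec.~\ref{sec:setup}. Its error is
\[
e_\F(A):=\sup_{U\in\F}\bigl(\E|X_T(U)-A(U)|^2\bigr)^{1/2}.
\]
Explicit Runge--Kutta, splitting and multistep methods on deterministic grids form their query points by linear combination. Our class abstracts this feature. Let $U_0(x):=(\ell+L)|x|^2/4$.

\begin{definition}
An algorithm has \emph{fixed coefficients} if its query points are
\begin{equation}\label{eq:fix}
Y_j=x^\star+\frac1{\sqrt L}\int_0^Tk_j(s)\ud W_s+\frac1L\sum_{i<j}a_{ji}\nabla U(Y_i),
\end{equation}
where the real numbers $a_{ji}$ and the scalar functions $k_j\in L^2(0,T)$ depend neither on $U$ nor on $W$. Its output is unrestricted. The class $\fix$ consists of those algorithms with fixed coefficients and at most $N$ queries that satisfy:
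\begin{itemize}
\item[(S)] \emph{Stability.} $\sum_i\max_{j>i}|a_{ji}|\le K$.
\item[(C)] \emph{Consistency.} There are deterministic times $s_j\in[0,T]$ such that, for the single potential $U=U_0$, we have $(\E|Y_j-X_{s_j}|^2)^{1/2}\le K\sqrt{d/L}\,N^{-1}$ for all $j$.
\end{itemize}
\end{definition}

For a suitable $K=K(T)$, examples include the exponential Euler and exponential midpoint methods, the UBU splitting, and the RMM with its random numbers frozen at arbitrary values. The coefficients and the grid may be tuned to $N,d,\ell,L$ and $T$.

\begin{theorem}[Complexity of methods with fixed coefficients]\label{thm:main}
Let $K\ge K_0$, where $K_0$ depends only on $T$. There are $c,C,N_0>0$, depending only on $(\ell,L,T,K)$, such that for all $d\ge1$ and $N\ge N_0$,
\[
c\,r(N,d)\le\inf_{A\in\fix}e_\F(A)\le C\,r(N,d),\qquad
r(N,d):=\begin{cases}
\sqrt d\,N^{-3/2},& d\le N,\\
d\,N^{-2},& N\le d\le N^2,\\
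\sqrt d\,N^{-1},& d\ge N^2.
\end{cases}
\]
The upper bound is attained by UBU on the explicit swept grid of Sec.~\ref{sec:ubu}.
\end{theorem}

A constant step size also gives order $3/2$, with a worse dependence on the dimension.

\begin{theorem}[Constant step size]\label{thm:unif}
Let $A_N$ be UBU with step size $T/N$. There are $c,C,N_0>0$, depending only on $(\ell,L,T)$, such that for all $d\ge1$ and $N\ge N_0$,
\[
c\min\{d^{3/4}N^{-3/2},\sqrt d\,N^{-1}\}\le e_\F(A_N)\le C\min\{d^{3/4}N^{-3/2},\sqrt d\,N^{-1}\}.
\]
\end{theorem}

In very high dimension, the lower bound extends to nonlinear algorithms whose queries are Lipschitz in the noise, as the exact solution is.

\begin{proposition}\label{prop:lip}
Let $A$ be any algorithm with $N$ gradient queries, and let $K\ge1$. Suppose that for $U=U_0$ each query point satisfies
\[
\bigl|Y_j\bigl(W+\textstyle\int_0^\cdot k\bigr)-Y_j(W)\bigr|\le KL^{-1/2}\|k\|_{L^2}
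\qquad\text{for all $W$ and all }k\in L^2(0,T;\R^d).
\]
If $N\ge N_0$ and $d\ge CK^2N^2\log N$, then $e_\F(A)\ge c\sqrt d\,N^{-1}$. Here $c,C,N_0$ depend only on $(\ell,L,T)$.
\end{proposition}

\begin{remark}\
\begin{enumerate}[(i)]
\item In the range $N\ge N_0$, reaching an error $\varepsilon\le1$ in the class $\fix$ takes
\[
N\asymp d^{1/3}\varepsilon^{-2/3}+d^{1/2}\varepsilon^{-1/2}
\]
queries. Randomized algorithms need only the first term \cite{SL,CLW}. So randomization lowers the order of the cost exactly when $\varepsilon\gg1/d$. At fixed accuracy, it lowers the cost from $d^{1/2}$ to $d^{1/3}$.
\item A separation of this kind requires some restriction on the algorithms. An algorithm that depends arbitrarily on $W$ can read the random numbers of the RMM off the digits of $W_{N^{-3}}$, and then run the RMM on $[N^{-3},T]$. It is deterministic only in name. The methods in our upper bounds use fixed nodes and fixed weights.
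\item The upper bounds do not use convexity. They need only $U\in C^2$, $\|\nabla^2U\|\le L$ and $\nabla U(x^\star)=0$.
\item The results concern the strong error from the initial state $(x^\star,0)$. We do not track the dependence on $T$ or $L/\ell$, and the lower bounds do not apply to the sampling error.
\end{enumerate}
\end{remark}

\subsection{Literature review.}

\subsubsection*{Underdamped Langevin algorithms}
The UBU splitting comes from \cite{Alamo}. Sanz-Serna and Zygalakis \cite{SSZ} obtained order one under Hessian bounds, and order two under an additional bound on third derivatives. The recent comparison in \cite[Table 1]{LWY} still lists order one for UBU with Lipschitz gradients, and order $3/2$ only for randomized schemes.

Approximation in law is a different problem, to which the bound of \cite{CLW} does not apply \cite{SN}. Chen, Chewi, Lu and Zhang \cite{CCLZ} recently showed, using cancellations at stationarity, that the deterministic exponential midpoint method samples in Wasserstein distance with $\widetilde{\mathcal O}(d^{1/4})$ queries at fixed accuracy and condition number. In that sense it beats the RMM. Theorem~\ref{thm:main} shows that the ranking is reversed for strong approximation from rest. Varying the step size to avoid resonances is an old device in hybrid Monte Carlo \cite{Mac}.

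\subsubsection*{Complexity and regularization by noise}
For integration and for ordinary differential equations, randomization typically gains half an order \cite{Novak,HM}. Noise in the equation can give a similar gain, as is known for occupation time functionals \cite{Alt} and for the Euler scheme with irregular drift \cite{DGL}. For kinetic equations with singular drift, Hao, L\^e and Ling \cite{HLL} proved strong rates below one, with dimension-dependent constants. Here we need a rate above one and the exact power of $d$.

Several of our tools are borrowed. The dyadic splitting into conditional means and martingale differences follows the stochastic sewing lemma \cite{Le}. Lemma~\ref{lem:ridge} is a discrete form of the Fourier argument for velocity averaging \cite{GLPS}. The entropy estimate \eqref{eq:harnack} is a log-Harnack inequality as in \cite{GW}. The lower bounds hide bumps between query points, as in \cite{Novak,CLW}.

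\subsection*{Notation}
We write $\|\cdot\|_p$ for the $L^p(\PP)$ norm of the Euclidean length, and $\E_t$ for conditional expectation given the past up to time $t$. The notation $f\lesssim g$ means $f\le Cg$. Implicit constants never depend on $d$ or $N$. The thresholds $d_0$ and $N_0$ may be increased finitely many times. The second difference of a function $y$ is
\[
\delta^2_\eta y(t):=y(t+\eta)-2y(t)+y(t-\eta).
\]

\section{Preliminaries}

\subsection{Problem setup.}\label{sec:setup}
Each query point and the output of an algorithm are measurable functions of $x^\star$, of the whole path $W$, and of the gradients received so far. Only gradient queries are counted. We use the following result.

\begin{theorem}[{\cite[Theorem 1.1]{CLW}}]\label{thm:clw}
There are $c,N_0>0$, depending only on $(\ell,L,T)$, such that every algorithm with $N\ge N_0$ gradient queries has $e_\F(A)\ge c\sqrt d\,N^{-3/2}$.
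\end{theorem}

In \cite{CLW} this is stated for algorithms that read $W_t$ and $\int_0^te^{2s}\ud W_s$ at $N$ times. The proof in Sec.~3.2 there freezes the entire Brownian path and counts only gradient queries, so it covers the present setting.

Replacing $(X,V)$ by $\sqrt L\,(X-x^\star,V)$, we assume from now on that $L=1$ and $x^\star=0$. Then $f:=\nabla U$ is $1$-Lipschitz and $f(0)=0$. We extend the diffusion beyond time $T$ when convenient.

Gr\"onwall's inequality gives the following moment bounds for $2\le p\le12$ and $0<a\le T$. If $\|Z_0\|_p\lesssim\sqrt{da}$, then
\begin{equation}\label{eq:mom}
\|Z_t\|_p\lesssim\sqrt{da},\qquad \|V_t-V_s\|_p\lesssim\sqrt{d|t-s|},\qquad 0\le s,t\le4a .
\end{equation}
In particular, $\|Z_t\|_p\lesssim\sqrt{dt}$ when $Z_0=0$.

\subsection{The integral form and the UBU method.}\label{sec:ubu}
Let $\mathsf k(t):=(1-e^{-2t})/2$ and $X^{\rm free}_t:=2\int_0^t\mathsf k(t-s)\ud W_s$. Then
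\[
X_t=X_t^{\rm free}-\int_0^t\mathsf k(t-s)f(X_s)\ud s .
\]
Take a grid $0=t_0<t_1<\dots$ ending at $T$, with cells $I_k=[t_k,t_{k+1}]$, lengths $h_k$ and midpoints $m_k$. UBU follows the force-free dynamics exactly, and at each time $m_k$ it changes the velocity by $-h_kf(\hat X_{m_k})$. Equivalently,
\begin{equation}\label{eq:ubu}
\hat X_t=X_t^{\rm free}-\sum_{m_k<t}h_k\,\mathsf k(t-m_k)f(\hat X_{m_k}).
\end{equation}
The output is $\hat X_T$. Each step uses one gradient and reads $W_t$ and $\int_0^te^{2s}\ud W_s$ at deterministic times, so UBU is also a deterministic algorithm in the model of \cite{CLW}.

\subsubsection*{The swept grid}
Let $N\ge4$, $h:=4T/N$ and $n_d:=\lceil100\sqrt d\rceil$. Call $a=2^{-i}T$, $i\ge1$, \emph{active} if $a\ge n_dh$. For active $a$, cut $[a,2a]$ into $n_d$ periods of length $P:=a/n_d$. Cut each period into $M:=\lceil P/h\rceil$ steps of increasing lengths
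\begin{equation}\label{eq:sweep}
h_k=\frac PM\Bigl(\frac12+\frac{k+1/2}{M}\Bigr),\qquad k=0,\dots,M-1 .
\end{equation}
These lengths add up to $P$ and lie in $[h/4,3h/2]$. What remains is an interval $[0,a_0]$ with $a_0\le\min\{T,2n_dh\}$, which we cut into $\lceil a_0/h\rceil$ equal steps. There are at most $2T/h+1\le N$ steps in total.

\subsubsection*{Reduction to quadrature}
For an arbitrary grid, put $y(t):=f(X_t)$ and
\[
E_k:=\int_{I_k}y(s)\ud s-h_k\,y(m_k)=\int_0^{h_k/2}\delta^2_\eta y(m_k)\ud\eta,\qquad S_n:=\sum_{k<n}E_k .
\]
By \eqref{eq:mom},
\begin{equation}\label{eq:triv}
\|E_k\|_2\lesssim h_k^2\sqrt{d\,t_{k+1}} .
\end{equation}

\begin{lemma}\label{lem:red}
Let $t$ be a midpoint or $t=T$. Then, with a constant depending only on $T$,
\[
\|\hat X_t-X_t\|_2\lesssim\max_n\|S_n\|_2+\sqrt d\,\max_kh_k^2 .
\]
\end{lemma}

\begin{proof}
We have
\[
\hat X_t-X_t=\sum_{m_k<t}h_k\mathsf k(t-m_k)\bigl(f(X_{m_k})-f(\hat X_{m_k})\bigr)+Q_t,
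\]
where $Q_t$ is the error of the midpoint rule for $s\mapsto\mathsf k(t-s)y(s)$ on $[0,t]$. A complete cell contributes to $Q_t$ the amount
\[
\mathsf k(t-m_k)E_k+\int_{I_k}\bigl(\mathsf k(t-s)-\mathsf k(t-m_k)\bigr)y(s)\ud s .
\]
The last integral is $\mathcal O(\sqrt d\,h_k^3)$ in $L^2$, because $\mathsf k$ is smooth and $\|y(s)-y(m_k)\|_2\lesssim\sqrt d\,h_k$. A final half cell contributes $\mathcal O(\sqrt d\,h_k^2)$, because $\mathsf k(0)=0$. Since $\mathsf k$ is bounded and monotone, summation by parts bounds the sum of the terms $\mathsf k(t-m_k)E_k$ by $\max_n\|S_n\|_2$. The discrete Gr\"onwall inequality finishes the proof.
\end{proof}

By \eqref{eq:triv} and Lemma~\ref{lem:red}, UBU on either the uniform or the swept grid satisfies (C) with $s_j=m_j$. It satisfies (S) because $|a_{ji}|\le h_i/2$. Thus both methods belong to $\fix$ when $K\ge K_0(T)$.

\subsection{Exact solution for a quadratic potential.}
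After normalization, $U_0(x)=u|x|^2/2$ with $u=(1+\ell)/2\in(\ell,1)$. A superscript $\circ$ will refer to this potential. The solution is
\[
X_t^\circ=2\int_0^t\mathsf g(t-s)\ud W_s,\qquad
\mathsf g(t):=e^{-t}\,\frac{\sinh(\sqrt{1-u}\,t)}{\sqrt{1-u}} .
\]
Set
\[
q(x):=\frac{|x|^2}d,\qquad \varrho(t):=\E\,q(X_t^\circ)=4\int_0^t\mathsf g(s)^2\ud s .
\]
The function $\varrho$ is smooth, does not depend on $d$, and has a positive derivative for $t>0$. The next lemma says that $\varrho^{-1}(q(X_t^\circ))$ is an accurate clock.

\begin{lemma}\label{lem:clock}
There are $c_1,C_1,d_0>0$ and $\delta\in(0,T/12]$, depending only on $(\ell,T)$, with the following property. For $d\ge d_0$ there is an event $\mathcal E$ of probability at least $0.9$ on which:
\begin{enumerate}[(a)]
\item $|Z_t^\circ|\le C_1\sqrt d$ and $|q(X_t^\circ)-\varrho(t)|\le C_1/\sqrt d$ for $t\le2T$;
\item $|q(X_s^\circ)-q(X_t^\circ)|\ge c_1|s-t|$ for $s\in[0,2T]$ and $t\in[T/4,3T/4]$;
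\item for $\tau\in[T/3,2T/3]$ there is a unique $\mathsf t(\tau)\in[T/4,3T/4]$ with $q(X^\circ_{\mathsf t(\tau)})=\varrho(\tau)$, and
\[
|\mathsf t(\tau)-\tau|+|\mathsf t'(\tau)-1|\le C_1/\sqrt d\le1/2;
\]
\item $|X_s^\circ-X^\circ_{T/2}|\le|X^\circ_{T/2}|/4$ for $|s-T/2|\le2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $q(X_t^\circ)-\varrho(t)$ equals $2X_t^\circ\cdot V_t^\circ/d-\varrho'(t)$. This is an average of $d$ independent, identically distributed, centered It\^o processes with square-integrable coefficients. By Doob's inequality, its supremum over $[0,2T]$ has $L^2$ norm $\mathcal O(d^{-1/2})$. Similarly, $\|\sup_{t\le2T}|Z_t^\circ|\|_2\lesssim\sqrt d$. Let $\mathcal E$ be the event that both suprema are at most a large constant times these bounds.

Integration in time gives (a). For the times in (b) we have $|\varrho(s)-\varrho(t)|\gtrsim|s-t|$, so (b) holds for large $d$. The inverse function theorem gives (c). Finally, (a) implies $|X^\circ_{T/2}|\gtrsim\sqrt d$ and bounds the velocity, so (d) holds for small $\delta$.
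\end{proof}

\section{Proof of the lower bounds}

In this section, constants may depend on $\ell$ and $T$, and on $K$ when (S) or (C) is assumed. We write $w:=\sqrt d/N$.

\subsection{Perturbation analysis with respect to $U$.}\label{sec:pert}
Let $J:=[T/2,T/2+\delta]$, and let $\mathcal N\subset\R$ be a set of \emph{nodes} with at most $N$ points in $J$. Cut $J$ into $4N$ cells of length $g:=\delta/(4N)$. At least $3N$ cells have no node in their interior. In the middle half of each such cell, place a nonnegative $C^1$ bump with height at most $g$, derivative $\mathcal O(1)$ and integral at least $g^2/4$.

Group consecutive cells into \emph{windows} $J_1,\dots,J_m$, and let $\phi_i$ be the sum of the bumps in $J_i$. Then
\begin{equation}\label{eq:bumps}
\dist(\operatorname{supp}\phi_i,\mathcal N)\ge\frac g4,\qquad\sum_{i=1}^m\int\phi_i\gtrsim\frac1N .
\end{equation}
For an offset $|\vartheta|\le\delta/2$, define radial functions $\Psi_i$ by $\Psi_i(0)=0$ and
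\[
\nabla\Psi_i(x)=\phi_i\bigl(\varrho^{-1}(q(x))-\vartheta\bigr)\,x ,
\]
where the right side is zero if $q(x)$ is outside the range of $\varrho$. These vector fields have disjoint supports, on which $|x|\asymp\sqrt d$ and $|x|\,|\nabla q(x)|=2q(x)\lesssim1$. Hence, for every $\beta\in\{0,1\}^m$, the function $\Psi_\beta:=\sum_i\beta_i\Psi_i$ satisfies
\begin{equation}\label{eq:psi}
|\nabla\Psi_\beta|\lesssim w,\qquad\|\nabla^2\Psi_\beta\|\lesssim1 .
\end{equation}
For a small constant $\epsilon>0$, the potentials $U_\beta:=U_0+\epsilon\Psi_\beta$ therefore belong to $\F$ and have minimizer $0$. Let $\nn:=X^\circ_{T/2}/|X^\circ_{T/2}|$.

\begin{proposition}\label{prop:pert}
Let $\epsilon$ be small enough, $d\ge d_0$ and $N\ge N_0$. Suppose that $\beta^+$ and $\beta^-$ agree except that $\beta_i^+=1$ and $\beta_i^-=0$. Then on $\mathcal E$,
\[
\bigl(X_T(U_{\beta^-})-X_T(U_{\beta^+})\bigr)\cdot\nn\ge c\,\epsilon\sqrt d\int\phi_i .
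\]
\end{proposition}

\begin{proof}
Write $X^\pm:=X(U_{\beta^\pm})$. Variation of constants gives
\[
X_t^\pm=X_t^\circ-\epsilon\int_0^t\mathsf g(t-s)\nabla\Psi_{\beta^\pm}(X_s^\pm)\ud s .
\]
By \eqref{eq:psi}, the position and the velocity of $X^+$ are within $\mathcal O(w)$ of those of $X^\circ$ on $[0,T]$. So on $\mathcal E$, the function $s\mapsto q(X_s^+)$ has derivative $\mathcal O(1)$ and is within $\mathcal O(d^{-1/2}+N^{-1})$ of $\varrho$.

For large $d$ and $N$, this has two consequences. First, $q(X_s^+)$ crosses all levels in $\varrho(J+\vartheta)$ at bounded speed, so
\[
\mathcal I:=\int_0^T|\nabla\Psi_i(X_s^+)|\ud s\gtrsim\sqrt d\int\phi_i .
\]
Second, $\nabla\Psi_i(X_s^+)\ne0$ only when $|s-T/2|\le2\delta$. At such times $\mathsf g(T-s)\gtrsim1$, and Lemma~\ref{lem:clock}(d) gives $X_s^+\cdot\nn\ge|X_s^+|/2$.

The difference $D:=X^--X^+$ satisfies
\[
D_t=\epsilon\int_0^t\mathsf g(t-s)\Bigl[\nabla\Psi_i(X_s^+)+\nabla\Psi_{\beta^-}(X_s^+)-\nabla\Psi_{\beta^-}(X_s^-)\Bigr]\ud s .
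\]
By \eqref{eq:psi} and Gr\"onwall's inequality, $\sup_{t\le T}|D_t|\lesssim\epsilon\mathcal I$. Since $\phi_i\ge0$, it follows that $D_T\cdot\nn\ge c\epsilon\mathcal I-C\epsilon^2\mathcal I$. Choosing $\epsilon$ small proves the claim.
\end{proof}

\subsection{Proof of the lower bound estimates.}
The next proposition contains the main argument. Put $c_2:=c_1\delta/64$.

\begin{proposition}\label{prop:hide}
Let $d\ge d_0$ and $N\ge N_0$. Let $A$ have at most $N$ queries of the form \eqref{eq:fix} and satisfy \textup{(S)}. Suppose that there are deterministic times $s_j'\in[0,2T]$ such that, with probability at least $0.9$,
\begin{equation}\label{eq:sync}
|q(Y_j^\circ)-q(X^\circ_{s_j'})|\le c_2/N\qquad\text{for all }j .
\end{equation}
Then $e_\F(A)\gtrsim w\min\{w,1\}$. If moreover all $s_j'$ lie in $\frac TN(\Z+\frac12)$, then $e_\F(A)\gtrsim w\min\{\sqrt w,1\}$.
\end{proposition}

\begin{proof}
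\emph{Step (1): Setup.}
In the general case, let $\mathcal N:=\{s_j'\}$ and $\Gamma:=\{0\}$. In the periodic case, let $\mathcal N:=\frac TN(\Z+\frac12)$ and $\Gamma:=\frac TN\Z$. In both cases $\mathcal N+\Gamma=\mathcal N$.

Use windows of $n_0:=\min\{4N,\lfloor\sqrt d/(16C_1)\rfloor\}$ cells; the last one may be shorter. Then
\begin{equation}\label{eq:m}
1/m\gtrsim\min\{w,1\}.
\end{equation}
Let $\mathcal E'$ be the intersection of $\mathcal E$ with the event \eqref{eq:sync}, so that $\PP(\mathcal E')\ge0.8$. Let $u_i$ be the left endpoint of $J_i$, and define
\[
\mathcal B_i(\vartheta):=\mathcal E'\cap\bigl\{\dist\bigl(\mathsf t(u_i+\vartheta)-u_i,\ \Gamma\bigr)\le g/16\bigr\}.
\]

\emph{Step (2): On $\mathcal B_i(\vartheta)$, the output does not depend on $\beta_i$.}
By Lemma~\ref{lem:clock}(c), the function $\mathsf t(\tau+\vartheta)-\tau$ varies by at most $n_0gC_1/\sqrt d\le g/16$ over $J_i$. So \eqref{eq:bumps} gives $\dist(\mathsf t(\tau+\vartheta),\mathcal N)\ge g/8$ for $\tau\in\operatorname{supp}\phi_i$. By Lemma~\ref{lem:clock}(b) and \eqref{eq:sync},
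\begin{equation}\label{eq:gap}
|\varrho(\tau+\vartheta)-q(Y_j^\circ)|\ge\frac{c_1g}8-\frac{c_2}N=\frac{c_2}N
\qquad\text{for all $j$ and all }\tau\in\operatorname{supp}\phi_i .
\end{equation}
On the other hand, the queries for $U_\beta$ satisfy
\[
Y_j-Y_j^\circ=\sum_{l<j}a_{jl}\bigl[u(Y_l-Y_l^\circ)+\epsilon\nabla\Psi_\beta(Y_l)\bigr].
\]
By (S), \eqref{eq:psi} and the discrete Gr\"onwall inequality, $|Y_j-Y_j^\circ|\lesssim\epsilon w$ for every $\beta$. If $Y_j$ were in the support of $\nabla\Psi_i$, then $|Y_j|\lesssim\sqrt d$, and hence $|q(Y_j)-q(Y_j^\circ)|\lesssim\epsilon/N$. For small $\epsilon$, this contradicts \eqref{eq:gap}.

So no query meets the support of $\nabla\Psi_i$, whatever $\beta$ is. By induction on $j$, changing $\beta_i$ changes neither the queries nor the answers.

\emph{Step (3): Probability of $\mathcal B_i$.}
Let $\vartheta$ be uniform on $[-\Theta,\Theta]$, where $\Theta:=C_1/\sqrt d+T/N\le\delta/2$. Fix an outcome in $\mathcal E'$. The map $\vartheta\mapsto\mathsf t(u_i+\vartheta)-u_i$ has derivative in $[1/2,2]$, and its range contains $[-T/N,T/N]$.

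The fraction of offsets for which $\mathcal B_i(\vartheta)$ occurs is therefore at least a constant times $g/\Theta\asymp\min\{w,1\}$. In the periodic case it is at least a constant, since $g\asymp T/N$. Thus
\begin{equation}\label{eq:p}
\E_\vartheta\,\PP(\mathcal B_i(\vartheta))\gtrsim p,\qquad
p:=\begin{cases}\min\{w,1\}&\text{in general},\\1&\text{in the periodic case}.\end{cases}
\end{equation}

\emph{Step (4): Summation over the windows.}
Let $\beta$ be uniform on $\{0,1\}^m$. Fix $\vartheta$ and the Brownian path, and put $H(\beta):=(X_T(U_\beta)-A(U_\beta))\cdot\nn$. The functions $1-2\beta_i$ are orthonormal. Bessel's inequality, Step (2) and Proposition~\ref{prop:pert} give
\[
\E_\beta H^2\ge\sum_i\bigl(\E_\beta[(1-2\beta_i)H]\bigr)^2
\gtrsim d\sum_i\mathbf 1_{\mathcal B_i(\vartheta)}\Bigl(\int\phi_i\Bigr)^2 .
\]
Now average over $W$ and $\vartheta$. By \eqref{eq:p}, \eqref{eq:bumps}, the Cauchy--Schwarz inequality and \eqref{eq:m},
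\[
e_\F(A)^2\gtrsim\frac{p\,d}{mN^2}\gtrsim p\,w^2\min\{w,1\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $C_2\ge1$ be a large constant. If $d\le C_2N$, then $r(N,d)\lesssim\sqrt d\,N^{-3/2}$, and Theorem~\ref{thm:clw} applies. If $d>C_2N$, then $r(N,d)=w\min\{w,1\}$, so it suffices to verify \eqref{eq:sync}.

Since $\nabla U_0$ is linear, $Y_j^\circ$ is a Wiener integral with a scalar kernel. By (C),
\[
\bigl|(\E q(Y_j^\circ))^{1/2}-\varrho(s_j)^{1/2}\bigr|\le K/N .
\]
For large $N$ we can therefore define $s_j'\in[0,2T]$ by $\varrho(s_j')=\E q(Y_j^\circ)$. On $(0,2T]$ we have $\|V_t^\circ\|_2\lesssim\sqrt{dt}$ and $(\sqrt\varrho\,)'(t)\asymp\sqrt t$. Hence $\|X^\circ_{s_j'}-X^\circ_{s_j}\|_2\lesssim w$, and so $\|Y_j^\circ-X^\circ_{s_j'}\|_2\lesssim w$.

It follows that
\[
q(Y_j^\circ)-q(X^\circ_{s_j'})=\frac1d\,(Y_j^\circ-X^\circ_{s_j'})\cdot(Y_j^\circ+X^\circ_{s_j'})
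\]
is an average of $d$ independent centered variables, each of variance $\mathcal O(N^{-2})$. By Chebyshev's inequality and a union bound, \eqref{eq:sync} fails with probability $\mathcal O(N/d)$. This is below $0.1$ when $C_2$ is large.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:unif}]
For $d<d_0$, use Theorem~\ref{thm:clw}. Otherwise, let $h=T/N$. By \eqref{eq:mom}, $\|\delta^2_\eta X^\circ(t)\|_2\lesssim\sqrt d\,\eta^{3/2}$. Since $\nabla U_0$ is linear, this gives $\|S_n\|_2\lesssim\sqrt d\,h^{3/2}$.

By Lemma~\ref{lem:red}, the vector $\hat X^\circ_{m_j}-X^\circ_{m_j}$ is a centered isotropic Gaussian with variance $\mathcal O(h^3)$ per coordinate. With probability $0.99$, all these vectors have length $\mathcal O(h^{3/2}\sqrt{d\log N})$ and $\sup_{t\le T}|X_t^\circ|\lesssim\sqrt d$. The left side of \eqref{eq:sync} with $s_j'=m_j$ is then $\mathcal O(N^{-3/2}\sqrt{\log N})$. So the periodic case of Proposition~\ref{prop:hide} applies for large $N$.
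\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Let $R_j:=\E|Y_j^\circ|$. Gaussian concentration on Wiener space \cite[Sec.~4.5]{Bog} gives $\PP(||Y_j^\circ|-R_j|>t)\le2e^{-t^2/(2K^2)}$. So, with probability at least $0.9$,
\[
\bigl||Y_j^\circ|-R_j\bigr|\le K\sqrt{2\log(20N)}\qquad\text{for all }j .
\]
Use the construction of Sec.~\ref{sec:pert} with one window, with $\vartheta=0$, and with those nodes $\varrho^{-1}(R_j^2/d)$ that are defined. The support of $\nabla\Psi_1$ is at distance at least $cw$ from each sphere $|x|=R_j$. If $d\ge CK^2N^2\log N$, all queries $Y_j^\circ$ therefore miss it with probability at least $0.9$.

In that event the algorithm returns the same output for $U_0$ and for $U_0+\epsilon\Psi_1$. On $\mathcal E$, the two solutions differ at time $T$ by at least $c\epsilon w$, by Proposition~\ref{prop:pert} and \eqref{eq:bumps}. So one of the two errors is at least a constant times $w$.
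\end{proof}

\section{Proof of the upper bounds}

In this section, constants depend only on $T$.

\subsection{Cancellation estimates.}\label{sec:est}
We state three estimates here and prove them in Sec.~\ref{sec:proofs}. The first says that second differences of $y(t)=f(X_t)$ at scale $\eta$ add up as if they decorrelated after a time $\sqrt d\,\eta$.

\begin{proposition}\label{prop:core}
Let $0<a\le T$ and $0<\eta\le P\le a/100$. Start the diffusion from any law with $\|Z_0\|_6\lesssim\sqrt{da}$. If $\mathcal U\subset[a/4,2a]$ is a deterministic set whose points are at least $P$ apart, then
\[
\Bigl\|\sum_{t\in\mathcal U}\delta^2_\eta y(t)\Bigr\|_2\lesssim\frac aP\,\sqrt d\,\eta\,\bigl(P+\sqrt d\,\eta\bigr)^{1/2}.
\]
\end{proposition}

The second says that the state does not reveal the time more accurately than the radial clock does. Let $\rho_t$ be the law of $Z_t$ when $Z_0=0$.

\begin{lemma}\label{lem:dom}
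Let $0<a\le T$ and $0<P\le a/(100\sqrt d)$. There is a probability measure $\bar\rho$ with $\int|z|^6\ud\bar\rho\lesssim(da)^3$ such that $\rho_t\le C\bar\rho$ for all $t\in[a/2-P,a/2]$.
\end{lemma}

The third says that the sweep spreads the aliasing error over many frequencies. Place one period \eqref{eq:sweep} on $[0,P]$. For $M'\le M$, let $\nu$ be the signed measure defined by
\begin{equation}\label{eq:nu}
\int\varphi\ud\nu=\sum_{k<M'}\Bigl(\int_{I_k}\varphi(s)\ud s-h_k\varphi(m_k)\Bigr).
\end{equation}

\begin{lemma}\label{lem:chirp}
The Fourier transform $\hat\nu(\lambda)=\int e^{i\lambda s}\nu(\mathrm ds)$ satisfies
\[
|\hat\nu(\lambda)|\lesssim h^2|\lambda|\quad\text{for }|\lambda|\le1/h,\qquad
|\hat\nu(\lambda)|\lesssim h\sqrt{P|\lambda|}\quad\text{for }|\lambda|\ge1/h .
\]
\end{lemma}

\subsection{Proof of the upper bound estimates.}

\noindent\textbf{Case (I): Constant step size.}
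Let $h=T/N$ and fix $n$. For $a=2^{-i}T\ge100h$, apply Proposition~\ref{prop:core} with $P=h$ to the midpoints $m_k\in[a,2a)$ with $k<n$. Integrating over $\eta\in(0,h/2)$ shows that these cells contribute $\mathcal O(a\,d^{3/4}h^{3/2})$ to $\|S_n\|_2$. At most $200$ cells remain, and they contribute $\mathcal O(\sqrt d\,h^2)$ by \eqref{eq:triv}.

Summing over $a$ gives $\|S_n\|_2\lesssim d^{3/4}h^{3/2}$. Also $\|S_n\|_2\lesssim\sqrt d\,h$ by \eqref{eq:triv}. Lemma~\ref{lem:red} now gives the upper bound in Theorem~\ref{thm:unif}.

\medskip
\noindent\textbf{Case (II): The swept grid.}
Let $h=4T/N$. We claim that for each active $a$ and each grid point $t\in[a,2a]$,
\begin{equation}\label{eq:claim}
\Bigl\|\sum_{I_k\subset[a,t]}E_k\Bigr\|_2\lesssim a\sqrt d\,h^{3/2}+\sqrt a\,d\,h^2 .
\end{equation}
The right side is summable over dyadic $a$, and active intervals exist only if $\sqrt d\,h\lesssim1$. By \eqref{eq:triv}, the cells in $[0,a_0]$ contribute at most
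\[
C\sqrt d\,h\,a_0^{3/2}\lesssim\min\{\sqrt d\,h,\ d\,h^2\}.
\]
So \eqref{eq:claim} and Lemma~\ref{lem:red} give the upper bound in Theorem~\ref{thm:main}. It remains to prove \eqref{eq:claim}.

\smallskip
\emph{Step (1): Averaging over time shifts.}
Split $[a,t]$ into complete periods and at most one incomplete period. Each of the two resulting sums has the form
\[
S=\int\sum_{j\in\mathcal J}y(a+jP+s)\,\nu(\mathrm ds),\qquad\mathcal J\subset\{0,\dots,n_d-1\},
\]
with $\nu$ as in \eqref{eq:nu}. Let $\bar\E$ refer to the diffusion started from the law $\bar\rho$ of Lemma~\ref{lem:dom}, and put
\[
\mathcal Y(s):=\sum_{j\in\mathcal J}y(a/2+jP+s).
\]
For $\sigma\in[0,P]$, apply the Markov property at time $a/2-\sigma$ and use $\rho_{a/2-\sigma}\le C\bar\rho$. Averaging the resulting bounds over $\sigma$ gives
\begin{equation}\label{eq:avg}
\E|S|^2\lesssim\frac1P\int_0^P\bar\E\,\Bigl|\int\mathcal Y(\sigma+s)\,\nu(\mathrm ds)\Bigr|^2\ud\sigma .
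\end{equation}
Since $a/P\asymp\sqrt d$, Proposition~\ref{prop:core} gives, for $\eta\le P$,
\begin{equation}\label{eq:theta}
\sup_{s\in[-P,3P]}\bigl(\bar\E|\delta^2_\eta\mathcal Y(s)|^2\bigr)^{1/2}\lesssim\Xi(\eta):=d\,\eta\bigl(\sqrt P+d^{1/4}\sqrt\eta\bigr).
\end{equation}

\emph{Step (2): Decomposition into scales.}
Let $\Lambda_\eta(s):=\eta^{-1}(1-|s|/\eta)_+$. Its Fourier transform is $\sin^2(\lambda\eta/2)/(\lambda\eta/2)^2$. Hence $\Lambda_\eta-\Lambda_{2\eta}=-\frac14\delta^2_\eta\Lambda_\eta$, and
\[
\mathcal Y=\Lambda_P*\mathcal Y-\frac14\sum_{\eta=P/2,\,P/4,\,\dots}\Lambda_\eta*\delta^2_\eta\mathcal Y ,
\]
with locally uniform convergence. We insert this into \eqref{eq:avg}.

For the first term, the error formula for the midpoint rule gives $|\int\varphi\ud\nu|\lesssim h^2\int_0^P|\varphi''|$. Moreover $(\Lambda_P*\mathcal Y)''=P^{-2}\delta^2_P\mathcal Y$. So this term contributes $\mathcal O(h^2P^{-1}\Xi(P))$ to $\|S\|_2$.

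The term at scale $\eta$ is a convolution of $\delta^2_\eta\mathcal Y$ with a kernel that, for $\sigma\in[0,P]$, sees only its values on $[-P,3P]$. Truncate $\delta^2_\eta\mathcal Y$ to that interval and apply Plancherel's theorem. The contribution is $\mathcal O(\mu(\eta)\Xi(\eta))$, where $\mu(\eta):=\sup_\lambda|\hat\nu(\lambda)\hat\Lambda_\eta(\lambda)|$. By Lemma~\ref{lem:chirp} and $|\hat\Lambda_\eta(\lambda)|\lesssim\min\{1,(\lambda\eta)^{-2}\}$,
\[
\mu(\eta)\lesssim\begin{cases}
\sqrt{Ph}\,(h/\eta)^{1/2},&\eta\le h,\\
\sqrt{Ph}\,(h/\eta)^2+h^2/\eta,&\eta\ge h .
\end{cases}
\]

\emph{Step (3): Summation over the scales.}
The terms containing $\sqrt{Ph}$ form two geometric series, with total
\[
\mathcal O\bigl(\sqrt{Ph}\;\Xi(h)\bigr)=\mathcal O\bigl(d\,h^{3/2}P+d^{5/4}h^2\sqrt P\bigr).
\]
The remaining terms, including the first term of Step (2), add up to at most a constant times
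\[
\sum_{\substack{\eta=P,\,P/2,\,\dots\\ \eta\ge h}}\frac{h^2}\eta\,\Xi(\eta)
\lesssim d\,h^2\sqrt P\Bigl(\log\frac{2P}h+d^{1/4}\Bigr)
\lesssim d\,h^{3/2}P+d^{5/4}h^2\sqrt P .
\]
Substituting $P\asymp a/\sqrt d$ proves \eqref{eq:claim}. \qed

\subsection{Proof of the results in Sec.~\ref{sec:est}.}\label{sec:proofs}
We use Girsanov's theorem in the following form. Let $\gamma$ be a $C^2$ curve on $[\alpha,\alpha']$ that is known at time $\alpha$, and set
\begin{equation}\label{eq:gir}
b:=\ddot\gamma+2\dot\gamma+f(X+\gamma)-f(X),\qquad
R:=\exp\Bigl(-\frac12\int_\alpha^{\alpha'}b\cdot\mathrm dW-\frac18\int_\alpha^{\alpha'}|b|^2\ud s\Bigr).
\end{equation}
Note that $|b|\le|\ddot\gamma|+2|\dot\gamma|+|\gamma|$. Conditionally on the past at time $\alpha$, and under $R\ud\PP$, the process $(X+\gamma,V+\dot\gamma)$ has the law of the diffusion started from $Z_\alpha+(\gamma(\alpha),\dot\gamma(\alpha))$.

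We also need an almost orthogonality property of functions on $\R^2$ that vary in different directions.

\begin{lemma}\label{lem:ridge}
Let $0<\varsigma\le1$, and let $(\tau_j^+)$ and $(\tau_j^-)$ be two sequences in $[1/2,5/2]$, each with terms at least $\varsigma$ apart. For $\theta\in\R^2$, let
\[
F_j(\theta)=\psi_j^+(\theta_1+\tau_j^+\theta_2)+\psi_j^-(\theta_1+\tau_j^-\theta_2),
\]
where $\psi_j^\pm:\R\to\R^d$ are bounded and continuous. Suppose that $|F_j|\le A$ and that $F_j=\partial_{\theta_1}G_j$ with $|G_j(\theta)|\le B_j(1+|\theta|)$. Then, with a universal constant,
\[
\int_{|\theta|\le1}\Bigl|\sum_jF_j\Bigr|^2\ud\theta\lesssim\sum_j\Bigl(A^2+\frac{AB_j}\varsigma\Bigr).
\]
\end{lemma}

\begin{proof}
Choose a real Schwartz function $\varphi$ with $\varphi\ge1$ on the unit disc and with $\hat\varphi$ supported in the unit disc. Put $v_j:=\varphi F_j$. The Fourier transform of $F_j$ is supported on the two lines $\zeta_2=\tau_j^\pm\zeta_1$. So $\hat v_j(\zeta)=0$ unless $|\zeta_2-\tau_j^\pm\zeta_1|\le3$ for one of the two signs.

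For given $\zeta$, this condition holds for at most $C(1+\varsigma^{-1}(1+|\zeta_1|)^{-1})$ indices $j$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\Bigl\|\sum_jv_j\Bigr\|_{L^2}^2\lesssim\sum_j\Bigl(\|v_j\|_{L^2}^2+\frac1\varsigma\,\|v_j\|_{L^2}\Bigl\|\frac{\hat v_j}{1+|\zeta_1|}\Bigr\|_{L^2}\Bigr).
\]
We have $\|v_j\|_{L^2}\lesssim A$. Since $v_j=\partial_{\theta_1}(\varphi G_j)-G_j\partial_{\theta_1}\varphi$, the last norm is $\mathcal O(B_j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Put $r_*:=P+\sqrt d\,\eta$. The goal is the bound $C(a/P)\sqrt d\,\eta\sqrt{r_*}$. The set $\mathcal U$ has $\mathcal O(a/P)$ points, and $\|\delta^2_\eta y(t)\|_2\lesssim\eta\sqrt{da}$. This settles the case $r_*>a/32$, so assume $r_*\le a/32$.

\smallskip
\emph{Step (1): Removing the velocity one scale at a time.}
Let $r_i:=2^{-i}a/16$ for $0\le i\le I$, where $I$ is the last index with $r_I\ge2r_*$. For $t\in\mathcal U$, set
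\[
\alpha_i(t):=(\lfloor t/r_i\rfloor-1)r_i\ge a/8,\qquad v_i(t):=V_{\alpha_i(t)},\qquad v_{-1}(t):=0 .
\]
For $i\ge1$, the difference $\alpha_i(t)-\alpha_{i-1}(t)$ is $r_i$ or $2r_i$, and it is determined by $\alpha_i(t)$. By \eqref{eq:mom},
\begin{equation}\label{eq:xi}
\|v_i(t)-v_{i-1}(t)\|_6\lesssim\sqrt{d\,r_i},\qquad0\le i\le I .
\end{equation}
For $v\in\R^d$, define
\[
\Delta(t;v):=f(X_{t+\eta}-\eta v)-2f(X_t)+f(X_{t-\eta}+\eta v).
\]
Then $\Delta(t;0)=\delta^2_\eta y(t)$, and therefore
\begin{equation}\label{eq:tel}
\delta^2_\eta y(t)=\Delta(t;v_I(t))+\sum_{i=0}^I\bigl[\Delta(t;v_{i-1}(t))-\Delta(t;v_i(t))\bigr].
\end{equation}
Since $f$ is $1$-Lipschitz, $|\Delta(t;v)|\le\int_{t-\eta}^{t+\eta}|V_s-v|\ud s$. The first term in \eqref{eq:tel} thus has norm $\mathcal O(\eta\sqrt{dr_*})$, and its sum over $\mathcal U$ obeys the required bound.

Now fix $i$ and write $r:=r_i$. Group the points of $\mathcal U$ by the value $\alpha=\alpha_i(t)$, that is, into blocks $[\alpha+r,\alpha+2r)$. Let $D_\alpha$ be the sum over one block of the $i$-th bracket in \eqref{eq:tel}. We will show that
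\begin{equation}\label{eq:block}
\|\E_\alpha D_\alpha\|_2\lesssim\frac rP\,\frac{d\eta^2}{\sqrt r},\qquad
\|D_\alpha\|_2\lesssim\frac rP\,\sqrt d\,\eta\sqrt{r_*}.
\end{equation}

These bounds imply the proposition. Indeed, there are $\mathcal O(a/r)$ blocks, and $D_\alpha$ is known at time $\alpha+3r$. So the variables $D_\alpha-\E_\alpha D_\alpha$ are orthogonal within each residue class of $\alpha/r$ modulo $3$. Hence
\[
\Bigl\|\sum_\alpha D_\alpha\Bigr\|_2\lesssim\frac aP\Bigl(\frac{d\eta^2}{\sqrt r}+\sqrt{\frac ra}\,\sqrt d\,\eta\sqrt{r_*}\Bigr).
\]
Sum over the dyadic values $r\in[2r_*,a/16]$. Both series are geometric, and $d\eta^2/\sqrt{r_*}\le\sqrt d\,\eta\sqrt{r_*}$. This gives the required bound.

\smallskip
\emph{Step (2): A two-parameter family of shifts.}
Fix a block. The vectors $v:=v_i(t)$ and $\xi:=v_i(t)-v_{i-1}(t)$ are the same for all $t$ in the block, and they are known at time $\alpha$. Let $\mathbf e:=\xi/|\xi|$; if $\xi=0$, take any fixed unit vector. Fix a smooth function $\chi$ that vanishes near $0$ and equals $1$ on $[1/2,3]$. For $\theta\in\R^2$, define
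\[
\gamma_\theta(s):=r^{3/2}\chi\Bigl(\frac{s-\alpha}r\Bigr)\Bigl(\theta_1+\theta_2\frac{s-\alpha}r\Bigr)\mathbf e,\qquad s\in[\alpha,\alpha+3r].
\]
Let $b_\theta$ and $R_\theta$ be given by \eqref{eq:gir}. Then $b_0=0$ and $\int|b_\theta-b_{\theta'}|^2\ud s\lesssim|\theta-\theta'|^2$, with a deterministic constant. The inequality $|e^x-e^{x'}|\le(e^x+e^{x'})|x-x'|$ and the Burkholder--Davis--Gundy inequality give
\[
\E_\alpha|R_\theta-R_{\theta'}|^4\lesssim|\theta-\theta'|^4\qquad\text{for }|\theta|,|\theta'|\le1 .
\]
Since $4>2$, Kolmogorov's continuity theorem provides a version with
\begin{equation}\label{eq:sup}
\E\,(R^*)^4\lesssim1,\qquad R^*:=\sup_{|\theta|\le1}R_\theta .
\end{equation}

For $t$ in the block, let $\tau_t^\pm:=(t\pm\eta-\alpha)/r$. These numbers lie in $[1/2,5/2]$ because $\eta\le r/2$. Put
\[
z_t^\pm(\theta):=X_{t\pm\eta}\mp\eta v+r^{3/2}(\theta_1+\tau_t^\pm\theta_2)\mathbf e .
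\]
Evaluated on the path $X+\gamma_\theta$, the $i$-th bracket in \eqref{eq:tel} becomes
\[
F_t(\theta):=\sum_\pm\bigl[f(z_t^\pm(\theta)\pm\eta\xi)-f(z_t^\pm(\theta))\bigr].
\]
Because $\mathbf e$ is parallel to $\xi$, we have $F_t=\partial_{\theta_1}G_t$, where
\[
G_t(\theta):=r^{-3/2}\eta|\xi|\int_0^1\bigl[f(z_t^+(\theta)+s\eta\xi)-f(z_t^-(\theta)-s\eta\xi)\bigr]\ud s .
\]
The Lipschitz bound gives $|F_t|\le A$ and $|G_t(\theta)|\le B_t(1+|\theta_2|)$, with
\[
A:=2\eta|\xi|,\qquad
B_t:=r^{-3/2}\eta|\xi|\Bigl(\int_{t-\eta}^{t+\eta}|V_s-v|\ud s+2\eta|\xi|+2\eta\sqrt r\Bigr).
\]
By \eqref{eq:mom} and \eqref{eq:xi},
\begin{equation}\label{eq:AB}
\|A\|_6\lesssim\eta\sqrt{dr},\qquad\|B_t\|_3\lesssim d\eta^2/\sqrt r,\qquad\|AB_t\|_2\lesssim(\sqrt d\,\eta)^3 .
\end{equation}

\emph{Step (3): The conditional mean.}
The shift $\gamma_\theta$ does not change the state at time $\alpha$, so $\E_\alpha[R_\theta G_t(\theta)]=\E_\alpha G_t(0)$. For $\theta=(\theta_1,0)$ with $|\theta_1|\le1$, it follows that
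\[
\bigl|\E_\alpha[G_t(\theta)-G_t(0)]\bigr|=\bigl|\E_\alpha[(1-R_\theta)G_t(\theta)]\bigr|\lesssim|\theta_1|\,(\E_\alpha B_t^2)^{1/2}.
\]
Divide by $|\theta_1|$ and let $\theta_1\to0$. This gives $\|\E_\alpha F_t(0)\|_2\lesssim\|B_t\|_2$. A block has $\mathcal O(r/P)$ points, so \eqref{eq:AB} proves the first bound in \eqref{eq:block}.

\smallskip
\emph{Step (4): The second moment.}
For every $\theta$ we have $\E|D_\alpha|^2=\E[R_\theta|\sum_tF_t(\theta)|^2]$. Average this identity over the unit disc, bound $R_\theta$ by $R^*$, and apply Lemma~\ref{lem:ridge} to each path with $\varsigma=P/r$. By \eqref{eq:sup} and \eqref{eq:AB},
\[
\E|D_\alpha|^2\lesssim\sum_t\E\Bigl[R^*\Bigl(A^2+\frac rPAB_t\Bigr)\Bigr]
\lesssim\frac rP\Bigl(d\eta^2r+\frac rP(\sqrt d\,\eta)^3\Bigr)=\frac{r^2}{P^2}\,d\eta^2r_* .
\]
This is the second bound in \eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
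Let $b_0:=a/8$, and let $Q_z$ be the law at time $b_0$ of the diffusion started from $z=(x,v)$. Given a second state $z'=(x',v')$, apply \eqref{eq:gir} to the cubic curve with $(\gamma,\dot\gamma)=z'-z$ at time $0$ and $(\gamma,\dot\gamma)=0$ at time $b_0$. This gives
\begin{equation}\label{eq:harnack}
\KL(Q_z\,|\,Q_{z'})\le\frac18\,\E\int_0^{b_0}|b|^2\ud s\lesssim\frac{|x-x'|^2}{a^3}+\frac{|v-v'|^2}a .
\end{equation}

Let $a/4\le s<t\le a/2$. Put $s':=s-b_0$ and $\lambda:=(t-b_0)/s'$, so that $\lambda-1\le8(t-s)/a$. The process $\tilde Z_\tau:=Z_{\lambda\tau}$ solves
\[
\ud\tilde X=\lambda\tilde V\ud\tau,\qquad
\ud\tilde V=-\lambda\bigl(2\tilde V+f(\tilde X)\bigr)\ud\tau+2\sqrt\lambda\ud\tilde W
\]
for a standard Brownian motion $\tilde W$. Let $Z'$ solve \eqref{eq:uld} from $0$, driven by $\tilde W$. By \eqref{eq:mom} and Gr\"onwall's inequality, $\|\tilde Z_\tau-Z'_\tau\|_2\lesssim(\lambda-1)\sqrt{da}$ for $\tau\le s'$. Integrating the position equations once more gives $\|\tilde X_{s'}-X'_{s'}\|_2\lesssim(\lambda-1)\sqrt d\,a^{3/2}$.

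The pair $(\tilde Z_{s'},Z'_{s'})$ couples $\rho_{t-b_0}$ and $\rho_{s-b_0}$. So \eqref{eq:harnack} and the joint convexity of relative entropy yield
\[
\KL(\rho_t\,|\,\rho_s)\lesssim d\,(t-s)^2/a^2 .
\]

Let $\varpi(z):=1+|z|^6/(da)^3$. By \eqref{eq:mom}, $\int\varpi^2\ud(\rho_s+\rho_t)\lesssim1$. The squared Hellinger distance is at most the relative entropy, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tv}
\int\varpi\ud|\rho_t-\rho_s|\lesssim\sqrt d\,(t-s)/a .
\end{equation}

For times $\tau_1<\dots<\tau_n$ in $[a/2-P,a/2]$, the least upper bound of the measures $\rho_{\tau_j}$ is at most $\rho_{\tau_1}+\sum_j|\rho_{\tau_{j+1}}-\rho_{\tau_j}|$. By \eqref{eq:tv}, its $\varpi$-integral is $\mathcal O(1+\sqrt d\,P/a)=\mathcal O(1)$. Let these finite sets increase to a dense set. The least upper bounds increase to a measure whose $\varpi$-integral is $\mathcal O(1)$. By \eqref{eq:tv}, this measure dominates $\rho_t$ for every $t$ in the interval. Its mass is between $1$ and a constant, and normalizing it gives $\bar\rho$.
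\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chirp}]
We may assume $\lambda>0$. We have
\[
\hat\nu(\lambda)=-\sum_{k<M'}\Bigl(h_k-\frac2\lambda\sin\frac{\lambda h_k}2\Bigr)e^{i\lambda m_k}.
\]
The amplitudes in parentheses are nonnegative, nondecreasing in $k$, and $\mathcal O(h\min\{1,(\lambda h)^2\})$. By summation by parts, it suffices to bound the sums $\sum_ke^{i\lambda m_k}$ over ranges of consecutive indices.

By \eqref{eq:sweep}, $m_k$ is a quadratic polynomial in $k$. On $[0,M-1]$ its first derivative lies in $[h/4,3h/2]$, and its second derivative is $P/M^2\asymp h/M$. We use two classical estimates for $\sum e^{2\pi iF(k)}$ over an interval of length at most $M$ \cite[Theorems 2.1 and 2.2]{GK}.
\begin{itemize}
\item If $F'$ is monotone and $\dist(F',\Z)\ge\kappa$, the sum is $\mathcal O(1/\kappa)$ (Kusmin--Landau).
\item If $F''\asymp\kappa$, the sum is $\mathcal O(M\kappa^{1/2}+\kappa^{-1/2})$ (van der Corput).
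\end{itemize}
For $\lambda h\le1$, the first estimate gives $\mathcal O(1/(\lambda h))$. For $\lambda h\ge1$, the second gives $\mathcal O(\sqrt{M\lambda h})=\mathcal O(\sqrt{P\lambda})$. Multiplying by the bound on the amplitudes proves the lemma.
\end{proof}

\end{document}
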